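# The Intrinsic Volumes of Symmetric Convex Hulls: Orthogonal Vectors Are Extremal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for every $1\le k\le N$, the symmetric convex hull of $N$ nonzero vectors of given lengths has the largest $k$th intrinsic volume exactly when the vectors are orthogonal. The cases $k=1$ and $k=N$ come from the inequalities of Šidák and Hadamard. The result extends to linear images of $\ell_p$-balls for $1\le p<\infty$. As an application, if $N/n\to\infty$ and $\log N=o(n)$, then a random $\{-1,1\}$-polytope in $\mathbb R^n$ maximizes the $k$th root of the $k$th intrinsic volume up to a factor $1-o(1)$, for all $k\le n$ at once.

## 1. Introduction

This article determines how large the symmetric convex hull of $N$ vectors of given lengths can be. For $x_1,\dots,x_N\in\mathbb R^n$, write
$$\operatorname{absconv}(x_1,\dots,x_N)=\operatorname{conv}(\pm x_1,\dots,\pm x_N).$$
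Two examples play a special role. One is the regular cross-polytope $B_1^N=\operatorname{absconv}(e_1,\dots,e_N)$. The other is the random $\{-1,1\}$-polytope $K_{n,N}$, generated by $N$ independent uniform points of $\{-1,1\}^n$.

The Euclidean norm is denoted by $\|\cdot\|$, its unit ball by $B_2^n$, and the volume of that ball by $\kappa_n$. Size is measured by the following parameters.

**Definition 1.1.** The intrinsic volumes of a compact convex set $K\subset\mathbb R^n$ are defined by
$$\operatorname{vol}(K+tB_2^n)=\sum_{k=0}^n\kappa_{n-k}\,t^{n-k}\,V_k(K),\qquad t>0,$$
and by $V_k(K)=0$ for $k>n$. For $1\le k\le n$, put $w_k(K)=(V_k(K)/V_k(B_2^n))^{1/k}$.

The functional $V_k$ is continuous, monotone, $k$-homogeneous and invariant under isometries, and it does not depend on the ambient dimension. By the Alexandrov inequalities, $w_k(K)$ is non-increasing in $k$ (see [22] for these facts). If $M$ is a $k\times n$ matrix with independent standard Gaussian entries, Tsirelson's formula [25] states that
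$$\mathbb E\operatorname{vol}_k(MK)=\frac{k!\,\kappa_k}{(2\pi)^{k/2}}\,V_k(K).\tag{1}$$

The volume of a polytope with few vertices was estimated by Bárány and Füredi [3], Carl and Pajor [7] and Gluskin [11]. Their bound is attained, up to a factor $C^n$, by random $\{-1,1\}$-polytopes [10], [17]. Mendelson, Pajor and Rudelson [18] showed that these polytopes are also extremal, up to constants, for entropy, combinatorial dimension and Gelfand numbers. Their small-scale entropy bound rests on an estimate for all the intrinsic volumes.

**Theorem 1.2** [18, Lemma 2.6]. *If $K$ is the symmetric convex hull of $N\ge n$ points of $\sqrt n\,S^{n-1}$, then $w_k(K)\le C\sqrt{\log(CN/k)}$ for $1\le k\le n$.*

Our main result is an exact extremal principle for the same parameters.

**Theorem 1.3.** *Let $x_1,\dots,x_N$ be nonzero vectors in a Euclidean space. For every $1\le k\le N$,*
$$V_k\big(\operatorname{absconv}(x_1,\dots,x_N)\big)\le V_k\big(\operatorname{absconv}(\|x_1\|e_1,\dots,\|x_N\|e_N)\big),\tag{2}$$
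*with equality if and only if the $x_i$ are pairwise orthogonal.*

In particular, among origin-symmetric polytopes with at most $2N$ vertices in a unit ball of any dimension, the regular cross-polytope is the unique maximizer of each of $V_1,\dots,V_N$, up to isometry.

By (1), the inequality is also a Gaussian comparison principle. Let $Y_1,\dots,Y_N\in\mathbb R^k$ be the columns of a matrix whose rows are independent copies of an arbitrary centered Gaussian vector in $\mathbb R^N$. Let $Y_1',\dots,Y_N'$ be independent, with $Y_i'$ distributed as $Y_i$. Then
$$\mathbb E\operatorname{vol}_k\big(\operatorname{absconv}(Y_1,\dots,Y_N)\big)\le\mathbb E\operatorname{vol}_k\big(\operatorname{absconv}(Y_1',\dots,Y_N')\big).\tag{3}$$
Thus independent vertices are extremal in this class, with no loss in the constant.

For $k=N$, (2) is Hadamard's determinant inequality. For $k=1$, (3) compares expected maxima of absolute values and follows from the Khatri–Šidák inequality [16], [23]. A few adjacent cases can be deduced from these two, but we know of no earlier sharp bound for general $k$. The contraction principle of Paouris and Pivovarov [21] gives $V_k(AB_1^N)\le\|A\|^kV_k(B_1^N)$. Theorem 1.3 replaces the operator norm by the largest norm of a column, which may be $\sqrt N$ times smaller.

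Two recent exact results are close in spirit. Ivanov [14] found the largest volume of a projection of $B_1^N$. Mulgund [20] proved that the regular simplex maximizes $V_1$ among simplices in a ball (see [15] for the history of that problem). Our proof uses central symmetry and does not give the analogue of Theorem 1.3 for simplices. Nor do we identify the maximizer when the vectors are confined to $\mathbb R^n$ with $n<N$, although Section 4 solves that problem asymptotically when $N/n\to\infty$ and $\log N=o(n)$.

To prove Theorem 1.3 we shrink all off-diagonal entries of the Gram matrix at the same rate. The derivative of $V_k$ is then a sum over $k$-faces whose terms have both signs. An identity for the altitudes of a simplex turns it into a sum over $(k-1)$-faces, and each term of the new sum has the required sign.

Section 2 contains this argument and some explicit estimates. Section 3 treats $\ell_p$-balls. In Section 4 we obtain matching lower bounds for $K_{n,N}$.

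The letters $c,C,c_0,C_0$ stand for positive absolute constants, $g$ is a standard Gaussian variable, and $\varphi$ is its density.

## 2. The Exact Upper Bound

We prove a monotonicity statement that is stronger than Theorem 1.3. Let $R=(\langle x_i,x_j\rangle)_{i,j\le N}$ and let $\Delta$ be its diagonal part. For $0\le\tau\le1$, set
$$R_\tau=(1-\tau)\Delta+\tau R,\qquad A_\tau=R_\tau^{1/2},\qquad K_\tau=A_\tau B_1^N.$$
The polytope $K_1$ is isometric to the one on the left of (2), and $K_0$ is the one on the right. When the $x_i$ are nonzero, $A_\tau$ is continuous on $[0,1]$, and it is smooth and invertible on $[0,1)$.

**Theorem 2.1.** *Let $x_1,\dots,x_N$ be nonzero and not pairwise orthogonal. Then, for every $1\le k\le N$, the function $\tau\mapsto V_k(K_\tau)$ is strictly decreasing on $[0,1]$.*

The proof uses three lemmas and some notation for faces. For a polytope $F$, let $L_F$ be the linear subspace parallel to its affine hull, and let $P_F$ be the orthogonal projection onto $L_F$. Let $c_F$ be the point of the affine hull nearest to the origin.

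If $F$ is a face of a polytope $K$, its normal cone $\mathcal C(F)\subset L_F^\perp$ consists of those $z$ for which $\langle z,\cdot\rangle$ attains its maximum over $K$ at every point of $F$. The external angle $\gamma(F)$ is the standard Gaussian measure of $\mathcal C(F)$ in $L_F^\perp$. We count $K$ among its own faces, with $\gamma(K)=1$. Writing $\mathcal F_k$ for the set of $k$-faces, one has [22]
$$V_k(K)=\sum_{F\in\mathcal F_k}\gamma(F)\operatorname{vol}_k(F).\tag{4}$$

The first lemma says that the angles may be held fixed when (4) is differentiated. Variation formulas of this Schläfli type are due to Cheeger, Müller and Schrader [8]. We give a short proof using Hadwiger's integral for the Wills functional [12].

**Lemma 2.2.** *Let $K\subset\mathbb R^N$ be a polytope. Let $(B_s)$ be a smooth family of linear maps with $B_0=I$, and let $B$ be its derivative at $0$. Then*
$$\frac{d}{ds}V_k(B_sK)\Big|_{s=0}=\sum_{F\in\mathcal F_k}\gamma(F)\operatorname{vol}_k(F)\operatorname{tr}(P_FB).$$

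*Proof.* Let $p(z)$ be the point of $K$ nearest to $z$, and put $u(z)=\exp(-\pi\operatorname{dist}(z,K)^2)$. The sets $\operatorname{relint}F+\mathcal C(F)$ partition $\mathbb R^N$. On such a set, $p$ is the orthogonal projection onto the affine hull of $F$, and the integral of $u$ is $\gamma(F)\operatorname{vol}(F)$. Hence
$$W(K):=\int_{\mathbb R^N}u(z)\,dz=\sum_kV_k(K).$$

At $s=0$ the minimum in $\operatorname{dist}(z,B_sK)^2=\min_{y\in K}\|z-B_sy\|^2$ is attained only at $p(z)$. Its derivative there is therefore $-2\langle z-p(z),Bp(z)\rangle$. The distance is Lipschitz in $s$, uniformly in $z$, so we may differentiate under the integral.

Since $\nabla u=-2\pi(z-p)u$, and $p$ is bounded and Lipschitz, integration by parts gives
$$\frac d{ds}W(B_sK)\Big|_{s=0}=-\int\langle Bp,\nabla u\rangle=\int u\operatorname{div}(Bp)=\sum_F\gamma(F)\operatorname{vol}(F)\operatorname{tr}(P_FB).$$
Apply this to $\lambda K$ for $\lambda>0$. We have $W(\lambda B_sK)=\sum_k\lambda^kV_k(B_sK)$, and the coefficients of this polynomial are fixed linear combinations of its values at $N+1$ points. They are therefore differentiable at $s=0$, and comparing powers of $\lambda$ proves the lemma. □

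For a simplex $G$ and a point $v$ outside its affine hull, write $G\vee v=\operatorname{conv}(G\cup\{v\})$. Let $h(G,v)$ be the distance from $v$ to the affine hull of $G$.

**Lemma 2.3.** *Let $F$ be a $k$-simplex, $k\ge1$, and let $G_v$ be its facet opposite to the vertex $v$. Then*
$$\sum_v\frac{\|v\|^2}{h(G_v,v)^2}-k=\sum_v\frac{\|P_{G_v}v\|^2+\langle v,c_{G_v}\rangle}{h(G_v,v)^2},$$
*where both sums run over the vertices of $F$.*

*Proof.* The altitude from $v$ is the vector $a_v=v-c_{G_v}-P_{G_v}v$. It lies in $L_F$ and has length $h(G_v,v)$. The barycentric coordinate associated with $v$ is
$$\lambda_v(x)=1+\frac{\langle x-v,a_v\rangle}{\|a_v\|^2}.$$
These $k+1$ functions add up to $1$ on the affine hull of $F$. Their gradients lie in $L_F$, so they add up to $1$ everywhere. Taking $x=0$ gives $\sum_v\langle v,a_v\rangle/\|a_v\|^2=k$. Finally,
$$\langle v,a_v\rangle=\|v\|^2-\langle v,c_{G_v}\rangle-\|P_{G_v}v\|^2.\qquad\square$$

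Now let $v_1,\dots,v_N$ be a basis of $\mathbb R^N$, let $K=\operatorname{absconv}(v_1,\dots,v_N)$, and let $1\le k\le N-1$. The $(k-1)$-faces of $K$ are the simplices
$$G=\operatorname{conv}(\varepsilon_iv_i:i\in S),\qquad |S|=k,\quad\varepsilon_i=\pm1.$$
The $k$-faces containing $G$ are the simplices $G\vee v$, where $v$ belongs to
$$U(G)=\{\pm v_j:j\notin S\}.$$
The symmetry of this set is what drives the next lemma. For $k=1$ the lemma is an integrated form of Šidák's monotonicity theorem [24].

**Lemma 2.4.** *For $K$, $k$ and $G$ as above,*
$$\sum_{v\in U(G)}\gamma(G\vee v)\,\frac{\langle v,c_G\rangle}{h(G,v)}\ge0.$$
*The inequality is strict unless $\langle v,c_G\rangle=0$ for every $v\in U(G)$.*

*Proof.* Put $H=L_G^\perp$, $a=c_G$ and $U=U(G)$. Denote by $\bar v$ the orthogonal projection of $v$ onto $H$. Every point of $G$ projects to $a$, so the vectors $a$ and $\bar v_j$, $j\notin S$, span $H$. As $\dim H=N-k+1$, they form a basis. Note that $h(G,v)=\|\bar v-a\|$ and $\langle\bar v,a\rangle=\langle v,a\rangle$.

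The normal cones are
$$\mathcal C(G)=\{z\in H:\langle z,\bar v-a\rangle\le0\ \text{ for all }v\in U\},\qquad \mathcal C(G\vee v)=\mathcal C(G)\cap(\bar v-a)^\perp.$$
Indeed, since $U=-U\ne\emptyset$, the listed inequalities imply $\langle z,a\rangle\ge0$. This is the only condition imposed by the vertices of $-G$.

Let $Z$ be a standard Gaussian vector in $H$, and define
$$\psi(s)=\Pr\big(\langle Z,\bar v-a\rangle\le s\langle v,a\rangle\ \text{ for all }v\in U\big).$$
We compute $\psi'(0)$ in two ways.

The unit vectors $n_v=(\bar v-a)/h(G,v)$ are pairwise non-parallel. Consequently, the function $(b_v)\mapsto\Pr(\langle Z,n_v\rangle\le b_v\text{ for all }v)$ has continuous partial derivatives. The one with respect to $b_v$ is $\varphi(b_v)$ times the conditional probability of the other inequalities given $\langle Z,n_v\rangle=b_v$. At the origin it equals $\gamma(G\vee v)/\sqrt{2\pi}$. Thus
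$$\psi'(0)=\frac1{\sqrt{2\pi}}\sum_{v\in U}\gamma(G\vee v)\frac{\langle v,a\rangle}{h(G,v)}.\tag{5}$$

For the second computation, put $e=a/\|a\|$ and write $Z=ge+Z'$ with $Z'\perp e$. The vector $\zeta=(\langle Z',\bar v_j\rangle)_{j\notin S}$ is a nondegenerate centered Gaussian vector, independent of $g$. Set $b=(\langle e,v_j\rangle)_{j\notin S}$ and
$$f(y,t)=\Pr\big(\zeta+yb\in[-t,t]^{N-k}\big),\qquad t>0.$$
The event defining $\psi(s)$ says that $|\langle Z-sa,\bar v_j\rangle|\le\|a\|g$ for all $j\notin S$. Therefore
$$\psi(s)=\int_0^\infty f\big(y-s\|a\|,\ \|a\|y\big)\,\varphi(y)\,dy.$$
The derivative $\partial_1f$ is bounded by the $L_1$ norm of the derivative of the density of $\zeta$ in the direction $b$. We may thus differentiate under the integral:
$$\psi'(0)=-\|a\|\int_0^\infty\partial_1f\big(y,\|a\|y\big)\,\varphi(y)\,dy.\tag{6}$$

For each $t$, the function $f(\cdot,t)$ is positive and even, and it is log-concave by Prékopa's theorem. Hence $\partial_1f(y,t)\le0$ for $y>0$, which is Anderson's inequality [1]. Together, (5) and (6) prove the first assertion.

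Suppose that $b\neq0$. Then $f(\cdot,t)$ is real analytic and tends to $0$ at infinity. If its derivative vanished at some $y>0$, evenness and log-concavity would make it constant on $[0,y]$, and hence everywhere. So the right-hand side of (6) is positive. □

*Proof of Theorem 2.1.* Fix $0<\tau<1$ and put $A=A_\tau$ and $v_i=Ae_i$. Let $y_i=A^{-1}e_i$, so that $\langle y_i,v_j\rangle=\delta_{ij}$. The vectors $v_i$ satisfy $\|v_i\|=\|x_i\|$ and are not pairwise orthogonal.

We apply Lemma 2.2 to $K_\tau$ and $B_s=A_{\tau+s}A^{-1}$. Differentiating the identity $AB_s^{T}B_sA=R_{\tau+s}$ gives
$$A(B+B^T)A=R-\Delta=\frac{R_\tau-\Delta}{\tau}.\tag{7}$$
Thus $\tau(B+B^T)=I-\sum_i\|v_i\|^2\,y_i\otimes y_i$, and
$$-2\tau\frac{d}{d\tau}V_k(K_\tau)=\sum_{F\in\mathcal F_k}\gamma(F)\operatorname{vol}_k(F)\Big(\sum_{i=1}^N\|v_i\|^2\|P_Fy_i\|^2-k\Big).\tag{8}$$
We must show that this is positive.

If $k=N$, the only face is $K_\tau$ itself. We have $\|v_i\|\|y_i\|\ge\langle v_i,y_i\rangle=1$. Equality for every $i$ would make each $y_i$ parallel to $v_i$, and so the $v_i$ orthogonal. This settles the case $k=N$.

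Let $k\le N-1$, and let $F$ be a $k$-face. If neither of $\pm v_i$ is a vertex of $F$, then $\langle y_i,\cdot\rangle$ vanishes on $F$, and $P_Fy_i=0$. If $v=\varepsilon_iv_i$ is a vertex, then $\langle\varepsilon_iy_i,\cdot\rangle$ is its barycentric coordinate on $F$, and $\|P_Fy_i\|=1/h(G_v,v)$. The bracket in (8) is therefore the left-hand side of the identity in Lemma 2.3.

Substitute that identity, and use $\operatorname{vol}_k(G\vee v)=\operatorname{vol}_{k-1}(G)\,h(G,v)/k$. Collecting the terms that belong to the same $(k-1)$-face, we obtain
$$-2k\tau\frac{d}{d\tau}V_k(K_\tau)=\sum_{G\in\mathcal F_{k-1}}\operatorname{vol}_{k-1}(G)\sum_{v\in U(G)}\gamma(G\vee v)\,\frac{\|P_Gv\|^2+\langle v,c_G\rangle}{h(G,v)}.\tag{9}$$
By Lemma 2.4, every inner sum is nonnegative.

To find a positive one, choose $i\ne j$ with $\langle v_i,v_j\rangle\ne0$. If $k=1$, take $G=\{v_i\}$ and use the strict part of Lemma 2.4. If $2\le k\le N-1$, choose a $k$-element set $S$ with $i\in S$ and $j\notin S$, and choose $l\in S\setminus\{i\}$. For a suitable sign $\varepsilon$ we have $\langle v_j,\varepsilon v_i-v_l\rangle\ne0$. A face $G$ with index set $S$ that has $\varepsilon v_i$ and $v_l$ among its vertices then satisfies $P_Gv_j\ne0$. All external angles are positive, so the corresponding inner sum is positive.

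The derivative is thus negative on $(0,1)$, and continuity on $[0,1]$ completes the proof. Theorem 1.3 follows. □

The extremal value in Theorem 1.3 can be estimated explicitly. Recall that the Gelfand number $c_k(K)$ is the infimum of $\max_{x\in K\cap E}\|x\|$ over subspaces $E$ of codimension less than $k$. The orders of magnitude in the next corollary are known from [7] and [18]; the point is that both follow from (2).

**Corollary 2.5.** *If $K$ is the symmetric convex hull of at most $N$ points of $B_2^n$, then for $1\le k\le N$,*
$$V_k(K)\le V_k(B_1^N)\le\frac1{k!}\Big(4\pi\log\frac{e^2N}{k}\Big)^{k/2},\qquad c_k(K)\le\Big(\frac{2e\log(e^2N/k)}{k}\Big)^{1/2}.$$

*Proof.* The first inequality follows from Theorem 1.3 and the monotonicity of $V_k$. The second is clear for $k=N$. For $k<N$, the formula of Betke and Henk [5] reads
$$V_k(B_1^N)=\frac{(2\pi)^{k/2}}{k!}\,(k+1)\binom N{k+1}\int_0^\infty(2\varphi(t))^{k+1}\Pr(|g|\le t)^{N-k-1}\,dt.$$
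Put $u=\Pr(|g|>t)\le e^{-t^2/2}$ and $m=2\varphi(t)/u=\mathbb E(g\mid g>t)$. Since $m^2\le\mathbb E(g^2\mid g>t)=1+tm$, we get $m^2\le2+t^2\le2\log(e/u)$. Changing the variable to $u$ yields
$$V_k(B_1^N)\le\frac{(2\pi)^{k/2}}{k!}\,\mathbb E\big(2\log(e/\beta)\big)^{k/2},$$
where $\beta$ has density $(k+1)\binom N{k+1}u^k(1-u)^{N-k-1}$ on $[0,1]$. Now $\mathbb E\beta^{-k}=\binom Nk\le(eN/k)^k$, and $x\mapsto(2+\frac2k\log x)^{k/2}$ is concave on $[1,\infty)$. Jensen's inequality gives the bound on $V_k(B_1^N)$.

Let $M$ be as in (1), and let $E$ be the common kernel of its first $k-1$ rows. The radial function of $MK$ at $e_k$ is the maximum over $K\cap E$ of the last row. Conditionally on $E$, its $k$th moment is at least $c_k(K)^k\,\mathbb E|g|^k$. By polar integration and rotation invariance,
$$\mathbb E\operatorname{vol}_k(MK)\ge\kappa_k\,c_k(K)^k\,\mathbb E|g|^k.$$
The last assertion follows from (1) and $\mathbb E|g|^k\ge(k/e)^{k/2}$. □

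**Remark 2.6.** For $k=1$, the Khatri–Šidák inequality says more than (3): every fixed point is most likely to be covered when the vertices are independent. This pointwise statement fails for $k=2$, so (3) cannot be proved that way.

To see this, let $K^\theta$ be the rectangle with vertices $(\pm\cos\theta,\pm\sin\theta)$, where $0<\theta<\pi/2$, and let $M$ be a $2\times2$ Gaussian matrix. The vector $M^{-1}z$ is rotation invariant, and its length is distributed as $\|z\|/|g|$. As $s\downarrow0$, the proportion of the circle of radius $1-s$ that lies in $K^\theta$ is asymptotic to $4s/(\pi\sin2\theta)$. Hence
$$\frac{\Pr(z\in MK^\theta)}{\Pr(z\in MK^{\pi/4})}\longrightarrow\frac1{\sin2\theta}\qquad\text{as }\|z\|\to\infty.$$
The limit exceeds $1$ unless $\theta=\pi/4$, which is the independent case.

## 3. Linear Images of $\ell_p$-Balls

Let $B_p^N$ be the unit ball of $\ell_p^N$. Because Theorem 1.3 allows arbitrary lengths, we may randomize them. This gives a Hadamard inequality for every intrinsic volume of every $\ell_p$-ball.

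**Theorem 3.1.** *Let $1\le p<\infty$ and $1\le k\le N$. Let $A$ be a matrix with nonzero columns $x_1,\dots,x_N$, and let $D=\operatorname{diag}(\|x_1\|,\dots,\|x_N\|)$. Then*
$$V_k(AB_p^N)\le V_k(DB_p^N),$$
*with equality if and only if the columns are pairwise orthogonal.*

We represent the volume of a linear image of $B_p^N$ as an average over symmetric convex hulls. The representation is related to the formula of Barthe and Naor [4] for hyperplane projections.

**Lemma 3.2.** *Let $1<p<\infty$ and $q=p/(p-1)$. Let $\eta_1,\dots,\eta_N$ be independent standard exponential variables, and put $\xi_i=\eta_i^{-1/q}$. If $k\le N$ and $Y$ is a $k\times N$ matrix with columns $y_i$, then*
$$\mathbb E\operatorname{vol}_k\big(\operatorname{absconv}(\xi_1y_1,\dots,\xi_Ny_N)\big)=\frac{p^k\,\Gamma(1+k/p)}{k!}\operatorname{vol}_k(YB_p^N).$$

*Proof.* For $|S|=k$, put $d_S=|\det(y_i)_{i\in S}|$. The random volume is at most $\frac{2^k}{k!}\sum_Sd_S\prod_{i\in S}\xi_i$, and $\mathbb E\xi_i<\infty$. Both sides are therefore continuous in $Y$, and we may assume that every $d_S$ is positive.

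Fix $S$ and signs $(\varepsilon_i)_{i\in S}$. Let $u\in\mathbb R^k$ solve $\langle u,y_i\rangle=\varepsilon_i\eta_i^{1/q}$ for $i\in S$. Apart from ties, which have probability zero, the simplex $\operatorname{conv}(\varepsilon_i\xi_iy_i:i\in S)$ is a facet exactly when $\eta_j>|\langle u,y_j\rangle|^q$ for all $j\notin S$, and every facet arises in this way. The cone over this simplex with apex $0$ has volume
$$\frac{d_S}{k!}\prod_{i\in S}|\langle u,y_i\rangle|^{-1}.$$

Integrate out the variables $\eta_j$, $j\notin S$. Then change variables from $(\varepsilon_i,\eta_i)_{i\in S}$ to $u$, with Jacobian $d_S\prod_{i\in S}q|\langle u,y_i\rangle|^{q-1}$. The expected volume becomes
$$\frac{q^k}{k!}\int_{\mathbb R^k}\Big(\sum_Sd_S^2\prod_{i\in S}|\langle u,y_i\rangle|^{q-2}\Big)e^{-h(u)^q}\,du,\tag{10}$$
where $h(u)=(\sum_j|\langle u,y_j\rangle|^q)^{1/q}$ is the support function of $Q=YB_p^N$.

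The function $h^q/q$ is continuously differentiable, strictly convex and superlinear. Its gradient $T$ is thus a bijection of $\mathbb R^k$. The restriction of $T$ to each relatively open cell of the arrangement $\{y_j^\perp\}$ is smooth, so the images of these hyperplanes are null sets. Off the hyperplanes, the Cauchy–Binet formula shows that the Jacobian of $T$ is $(q-1)^k$ times the bracket in (10).

Finally, $\nabla h(u)$ lies on the boundary of $Q$ for $u\neq0$, so $\|T(u)\|_Q^p=h(u)^{(q-1)p}=h(u)^q$. Hence (10) equals
$$\frac{p^k}{k!}\int_{\mathbb R^k}e^{-\|w\|_Q^p}\,dw=\frac{p^k}{k!}\,\Gamma(1+k/p)\operatorname{vol}_k(Q).\qquad\square$$

*Proof of Theorem 3.1.* The case $p=1$ is Theorem 1.3. For $p>1$, apply Lemma 3.2 to $Y=MA$ and average over the Gaussian matrix $M$. By (1),
$$V_k(AB_p^N)=\frac{k!}{p^k\,\Gamma(1+k/p)}\,\mathbb EV_k\big(\operatorname{absconv}(\xi_1x_1,\dots,\xi_Nx_N)\big).$$
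The same formula holds for $D$. Applying Theorem 1.3 to the vectors $\xi_ix_i$, for each value of $(\xi_i)$, gives both the inequality and its equality case. □

The inequality passes to $p=\infty$ by continuity. It does not extend to all unconditional bodies, even for $k=1$. Take the body in $\mathbb R^4$ with support function $\max(|u_1|+|u_2|,|u_3|+|u_4|)$, and the columns $e_1,e_1,e_2,e_2$. For independent standard Gaussian variables,
$$\mathbb E\max(|g_1|+|g_2|,|g_3|+|g_4|)<2\,\mathbb E\max(|g_1|,|g_3|),$$
so by (1) these columns give a larger $V_1$ than orthonormal ones.

## 4. Matching Lower Bounds for Random Polytopes

We return to $\{-1,1\}$-polytopes. For $1\le k\le n\le N$, let $w_k^*(n,N)$ be the maximum of $w_k(K)$ over all symmetric convex hulls $K$ of $N$ points of $\sqrt nB_2^n$. This class contains every realization of $K_{n,N}$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following properties.*

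(i) *Let $N\ge n$ and $0<\delta<1$. With probability at least $1-2\exp(-c\delta^2n)$,*
$$w_k(K_{n,N})\ge\sqrt{1-\delta}\;w_k^*(n,N)$$
*for every $1\le k\le n$ such that $k\log(eN/k)\le c\delta^2n$.*

(ii) *Suppose that $n\to\infty$, $N/n\to\infty$ and $\log N=o(n)$. Then, for each $\varepsilon>0$, with probability tending to $1$,*
$$w_k(K_{n,N})\ge(1-\varepsilon)\,w_k^*(n,N)\qquad\text{for all }1\le k\le n.$$

The first ingredient is a deterministic converse to Theorem 1.3. It shows that $V_k^{1/k}$ is almost maximal as soon as every $k+1$ of the vectors are almost orthonormal.

**Lemma 4.2.** *Let $x_1,\dots,x_N$ be unit vectors, let $1\le k\le N$ and let $0<\delta<1$. Assume that $\|\sum_ia_ix_i\|^2\ge(1-\delta)\|a\|^2$ whenever $a$ has at most $k+1$ nonzero coordinates. Then*
$$V_k\big(\operatorname{absconv}(x_1,\dots,x_N)\big)\ge(1-\delta)^{k/2}\,V_k(B_1^N).$$

*Proof.* We use the notation from the proof of Theorem 2.1, now with $\Delta=I$. If $F$ is a $k$-face of $K_\tau$, every nonzero $u\in L_F$ has the form $A_\tau a$, where $a$ has at most $k+1$ nonzero coordinates. Put $r=\langle(R-I)a,a\rangle/\|a\|^2\ge-\delta$. By (7),
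$$\frac{2\langle Bu,u\rangle}{\|u\|^2}=\frac r{1+\tau r}\ge-\frac\delta{1-\tau\delta}.$$
Sum this over an orthonormal basis of $L_F$. Lemma 2.2 and (4) give
$$\frac d{d\tau}\log V_k(K_\tau)\ge-\frac{k\delta}{2(1-\tau\delta)},$$
and integration over $[0,1]$ proves the claim. □

For large $k$ we need the volume bound of [10] and [17] with its sharp constant. We obtain it by the half-space depth method of Dyer, Füredi and McDiarmid [9]; see also [13].

We use the following form of the $\varepsilon$-net theorem [6]. Let $0<\rho<1$ and $N\ge C\rho^{-1}n\log(2/\rho)$. Then, with probability at least $1-e^{-n}$, a sample of $N$ independent points from a probability measure on $\mathbb R^n$ meets every closed half-space of measure at least $\rho$.

**Lemma 4.3.** *Under the assumptions of Theorem* 4.1(ii), *for each $\varepsilon>0$, with probability tending to $1$,*
$$w_n(K_{n,N})\ge(1-\varepsilon)\sqrt{2\log(N/n)}.$$

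*Proof.* Fix $0<\alpha<1/2$, and put
$$L=\log(N/n),\qquad t=(1-\alpha)\sqrt{2L},\qquad Q=tB_2^n\cap[-\alpha,\alpha]^n.$$
We first show that $Q\subset K_{n,N}$ with high probability.

For $x\in Q$, let $\Pr_x$ be the law of a random point $X\in\{-1,1\}^n$ with independent coordinates and mean $x$. Its density with respect to the uniform measure is $e^\Lambda$, where $\Lambda=\sum_j\log(1+x_jX_j)$. A coordinatewise computation gives
$$\mathbb E_x\Lambda=\sum_j\sum_{m\ge1}\frac{x_j^{2m}}{2m(2m-1)}\le(1+\alpha^2)\frac{t^2}2\le(1-\alpha)L,$$
$$\operatorname{Var}_x\Lambda=\sum_j(1-x_j^2)\operatorname{artanh}^2(x_j)\le2t^2.$$

For $\theta\neq0$, the variable $\langle X-x,\theta\rangle$ is centered under $\Pr_x$, and its fourth moment is at most $C$ times the square of its variance. It is therefore nonnegative with $\Pr_x$-probability at least $c_0$. By Chebyshev's inequality, $\Lambda\le(1-\alpha)L+C_0t$ outside an event of $\Pr_x$-probability at most $c_0/2$. Thus, under the uniform measure and for large $n$,
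$$\Pr\big(\langle X-x,\theta\rangle\ge0\big)\ge\frac{c_0}2\,e^{-(1-\alpha)L-C_0t}\ge\rho:=e^{-(1-\alpha/2)L}.$$
Since $\rho N/n=e^{\alpha L/2}$, the $\varepsilon$-net theorem applies. With probability at least $1-e^{-n}$, no point of $Q$ can be strictly separated from $K_{n,N}$, and so $Q\subset K_{n,N}$.

It remains to estimate $\operatorname{vol}(Q)$. Let $\zeta$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma^2=(1-\alpha)t^2/n$. As $\sigma\to0$, the event $\zeta\in[-\alpha,\alpha]^n$ has probability $e^{-o(n)}$.

Conditionally on this event, the variables $\zeta_j/\sigma$ are independent and identically distributed, with variance tending to $1$ and bounded fourth moment. With conditional probability tending to $1$, therefore,
$$(1-\alpha)n\le\|\zeta\|^2/\sigma^2\le n/(1-\alpha).$$
Such points lie in $Q$, and the density of $\zeta$ at them is at most $(2\pi\sigma^2)^{-n/2}e^{-(1-\alpha)n/2}$. Using $\kappa_n^{1/n}=(1+o(1))\sqrt{2\pi e/n}$, we get
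$$w_n(Q)\ge(1-o(1))\,e^{-\alpha/2}(1-\alpha)^{3/2}\sqrt{2L}.$$
A sufficiently small $\alpha$ gives the claim. □

*Proof of Theorem 4.1.* Let $X_1,\dots,X_N$ be the points generating $K_{n,N}$. We use the restricted isometry property of Bernoulli matrices [2], [19]. If $1\le s\le N$ and $s\log(eN/s)\le c_0\delta^2n$, then with probability at least $1-2\exp(-c_0\delta^2n)$,
$$\Big\|\sum_ia_iX_i\Big\|^2\ge(1-\delta)\,n\,\|a\|^2$$
for all $a$ with at most $s$ nonzero coordinates.

Take $c=c_0/2$ and $s=\min(k+1,N)$, where $k$ is the largest index allowed in (i). On the resulting event, Lemma 4.2 shows that
$$V_k(K_{n,N})\ge(1-\delta)^{k/2}\,n^{k/2}\,V_k(B_1^N)$$
for every allowed $k$. By Theorem 1.3, every symmetric convex hull $K$ of $N$ points of $\sqrt nB_2^n$ satisfies $V_k(K)\le n^{k/2}V_k(B_1^N)$. This proves (i).

For (ii), put $L=\log(N/n)$ and $k_0=\lceil n/L^2\rceil$. Since $L\to\infty$ and $L=o(n)$,
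$$k_0=o(n),\qquad\log(N/k_0)\le L+2\log L,\qquad k_0\log(eN/k_0)=o(n).$$
Part (i) therefore covers all $k\le k_0$.

The standard bound $\kappa_{d-1}/\kappa_d\le\sqrt{(d+1)/(2\pi)}$ gives
$$V_k(B_2^n)=\binom nk\frac{\kappa_n}{\kappa_{n-k}}\ge\frac{(n-k)^k}{k!}\Big(\frac{2\pi}{n+1}\Big)^{k/2}.$$
Combine this with Corollary 2.5 and the Alexandrov inequalities. For $k_0\le k\le n$,
$$w_k^*(n,N)\le w_{k_0}^*(n,N)\le\frac{n+1}{n-k_0}\sqrt{2\log(e^2N/k_0)}\le(1+o(1))\sqrt{2L}.$$
On the other hand, $w_k(K_{n,N})\ge w_n(K_{n,N})$ for all these $k$. By Lemma 4.3, the latter is at least $(1-\varepsilon/2)\sqrt{2L}$ with probability tending to $1$. □
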